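# A Dichotomy on the Three-Node Wiretap Network: Routing with Two Channels, the Whole Entropic Region with Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends a message $M$, protected by a key $K$, to a destination through one relay. The two hops consist of $n_1$ and $n_2$ noiseless channels of unlimited capacity. Cheng and Tan asked for the infimum of $H(K)/H(M)$ under perfect secrecy against a given family of wiretap sets. We prove a dichotomy that holds in both of their decoding classes. If $n_1\le 2$, routing is always optimal. If $n_1=3$ and $n_2$ is unrestricted, the problem contains the whole entropic region. From any integer linear form in the joint entropies of $N$ random variables, we compute a wiretap pattern whose optimal key ratio is a known integer plus the minimum of the form over the normalized closed entropic region. For the same pattern, the Shannon bound and the optimal linear ratio are given by the minima over polymatroids and over linear rank functions. Combined with recent undecidability theorems, this shows that on $(3,n_2)$ networks no algorithm decides whether routing is optimal, or whether the Shannon bound is tight. The construction also reduces every integer linear information inequality to one with only two negative terms.

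## I. Introduction

### A. The Key Size on a Three-Node Network

A source S is joined to a relay R by $n_1$ channels, and R is joined to a destination D by $n_2$ channels. Each of several wiretappers reads a fixed set of channels and must learn nothing about the message. Only the source has randomness. The question is how much of it is needed.

The topology is a path, there is one message and one receiver, and there are no capacity constraints. An instance is just a list of wiretap sets. We show that this list can encode any linear question about entropy.

### B. Related Results

*1) Wiretap networks.* The wiretap network is due to Cai and Yeung [1]. For a single hop, Cheng and Yeung [2] expressed the optimal key ratio as a linear program. Cheng and Tan [3] introduced the three-node problem and enumerated the patterns on the $(3,3)$ network. They found that coding at the relay can beat routing, and they left open whether this happens for $n_1=2$, $n_2\ge4$. They conjectured that, for all $(n_1,n_2)$, the Shannon bound is tight and is attained by linear codes.

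*2) Information inequalities.* Entropy satisfies inequalities that are not of Shannon type [4]. Linear rank functions satisfy the Ingleton inequality, which entropy can violate [5]. Chan and Yeung [6] described the closed entropic region by finite groups.

Following Li [7] and Kühne and Yashfe [8], Yashfe [9] proved that it is undecidable whether a matroid lies in this region. Chen [10] and Konstantinidis, Li and Mogavero [11] proved that the validity of a linear information inequality is undecidable.

*3) Networks that encode entropy functions.* Chan and Grant [12] built networks whose capacity regions determine the entropic region. Secure unicast on a general network is NP-hard [13], and it is as hard as multiple-unicast network coding [14]. These reductions choose the topology and the capacities to suit the instance. Neither is available here.

### C. The Question

The hard examples in [3] led Cheng and Tan to suspect that their problem cannot be separated from the determination of regions of entropy or rank functions. We ask:

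> *How much of the entropic region does the three-node network contain, and with how many channels does it first appear?*

### D. Main Contribution and Techniques

With two channels in the first hop, a small linear program gives the answer (Theorem 1). With three, and arbitrarily many in the second hop, the optimal key ratios reproduce exactly the support function of the normalized closed entropic region, for every number of variables (Theorem 2).

The main difficulty is that secrecy only bounds entropies from above. Lower bounds come from decoding, and the network has only two decoding constraints. A general inequality needs one for each of its negative terms. We obtain arbitrarily many from a rigid arrangement of wiretap sets around a cycle. The arrangement can be realized over every finite group, so it does not restrict the entropy functions that it carries.

The arrangement grows out of Example 2 in [3]. Labelling the edges of a graph by quotients of group elements is the idea behind Dowling geometries, which are used in [8], [9]. Our groups are a variant of those in [6]. Perfect secrecy comes from the improved sunflower lemma [15], [16].

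### E. Paper Organization

Section II gives the model and the two theorems. Section III treats two channels. Section IV builds the rigid arrangement, and Section V proves the main theorem. Section VI derives its consequences, and Section VII concludes.

## II. Problem Formulation

We use the model of [3]. Write $[n]=\{1,\dots,n\}$.

1. The message $M$ and the key $K$ are independent and uniform on finite sets, with $H(M)>0$.
2. The first hop carries $X=(X_1,\dots,X_{n_1})$, a function of $(M,K)$.
3. The second hop carries $Y=(Y_1,\dots,Y_{n_2})$, a function of $X$.
4. In Class-I, $Y$ determines $M$. In Class-II, $Y$ determines $(M,K)$.
5. A wiretap set is named by the channels that it *misses*. The set $(I|J)$ reads $V_{I|J}=(X_{I^c},Y_{J^c})$. Both $I$ and $J$ are nonempty, since otherwise no code exists.
6. A wiretap pattern $\mathcal A$ is a family of wiretap sets. We require $I(M;V_\alpha)=0$ for every $\alpha\in\mathcal A$.

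Let $\tau_{\mathcal A}$ be the infimum of $H(K)/H(M)$ over all codes.

### A. Shannon bound, Linear bound, Routing bound

A *polymatroid* is a monotone submodular set function that vanishes on $\emptyset$. We use entropy notation for polymatroids too.

The *Shannon bound* $\sigma_{\mathcal A}$ is the minimum of $H(K)$ over polymatroids with $H(M)=1$ that satisfy the above dependence and independence constraints. The *linear bound* $\tau^q_{\mathcal A}$ is the infimum of $H(K)/H(M)$ over vector linear codes over $\mathbb F_q$.

The *routing bound* $\rho_{\mathcal A}$ assigns a rate $x_{ij}\ge0$ to each path. After rescaling, Algorithm 2 of [3] reads
$$1+\rho_{\mathcal A}=\min\Big\{\sum_{i,j}x_{ij}:\ \sum_{i\in I,\,j\in J}x_{ij}\ge1\ \text{ for all }(I|J)\in\mathcal A\Big\}.\tag{1}$$
In either class, $\sigma_{\mathcal A}\le\tau_{\mathcal A}\le\tau^q_{\mathcal A}\le\rho_{\mathcal A}$; see [3], or Lemma 3 below for the last inequality.

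Put
$$\varphi(I|J)=H(Y\mid X_{I^c},Y_{J^c}),$$
and write $\varphi_\alpha$ when $\alpha=(I|J)$. For fixed $I$, this function is supermodular in $J$ and vanishes at $J=\emptyset$. It is therefore superadditive on disjoint sets $J$.

Every polymatroid that is feasible in either class satisfies
$$H(Y|X)=0,\qquad H(K)\ge H(X)-1,\qquad \varphi_\alpha\ge H(M|V_\alpha)=1\quad(\alpha\in\mathcal A).\tag{2}$$

### B. Main results

**Theorem 1.** *If $n_1\le2$, then $\sigma_{\mathcal A}=\tau_{\mathcal A}=\rho_{\mathcal A}$ for every $n_2$ and every pattern, in both classes.*

Consider three closed convex cones of set functions on $[N]$:

- $\Gamma_N$, the polymatroids;
- $\bar\Gamma_N^*$, the closure of the set of entropy functions;
- $\Lambda_N^q$, the closed cone generated by the rank functions of subspace arrangements over $\mathbb F_q$.

For a linear form $b(h)=\sum_S b_Sh(S)$ and one of these cones $\mathcal C$, let
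$$\mu(b,\mathcal C)=\min\{b(h):h\in\mathcal C,\ h([N])\le1\}.$$
This number is at most zero. It is zero exactly when $b\ge0$ on $\mathcal C$.

**Theorem 2.** *From $N$ and a linear form $b$ with integer coefficients, one can compute integers $n_2$ and $c$ and a pattern $\mathcal A$ on the $(3,n_2)$ network such that, in both classes and for every prime power $q$,*
$$\sigma_{\mathcal A}=c+\mu(b,\Gamma_N),\qquad \tau_{\mathcal A}=c+\mu(b,\bar\Gamma^*_N),\qquad \tau^q_{\mathcal A}=c+\mu(b,\Lambda^q_N),\qquad \rho_{\mathcal A}\le c.$$

## III. On the Optimality of Routing

We use Frank's separation theorem [17]: if $f$ is supermodular, $g$ is submodular, $f\le g$, and both vanish on $\emptyset$, then there is an additive set function $x$ with $f\le x\le g$.

*Proof of Theorem 1.* Let $n_1=2$, and take a polymatroid satisfying (2). For every $J$,
$$\begin{aligned}\varphi(1|J)+\varphi(2|J)&\le H(X_1|X_2,Y_{J^c})+H(X_2|X_1,Y_{J^c})\\&\le H(X)-H(Y_{J^c})\\&\le H(X)-\varphi(12|J^c).\end{aligned}$$
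Call the first expression $f(J)$ and the last one $g(J)$. Raise $f([n_2])$ to $H(X)$ and lower $g(\emptyset)$ to $0$. Then $f$ is still supermodular, $g$ is still submodular, and $f\le g$.

The separating function $x$ has $x([n_2])=H(X)$ and satisfies
$$x(J)\ge\varphi(1|J)+\varphi(2|J),\qquad x(J)=H(X)-x(J^c)\ge\varphi(12|J).$$
Apply the separation theorem again, to $\varphi(1|\cdot)\le x-\varphi(2|\cdot)$. This splits $x$ as $x_1+x_2$ with $x_i(J)\ge\varphi(i|J)\ge0$.

The rates $x_{ij}=x_i(\{j\})$ are feasible in (1), and their sum is $H(X)\le H(K)+1$. Hence $\rho_{\mathcal A}\le\sigma_{\mathcal A}$. For $n_1=1$, take $X_2$ constant and discard $x_2$. ∎

This answers the question in Example 4 of [3]. Class-II is symmetric in the two hops, so in that class routing is also optimal when $n_2\le2$.

## IV. A Rigid Frame on Three Channels

### A. The frame

Let $m=2k\ge4$. The frame has channels $X_1,X_2,X_3$ and $Y_0,\dots,Y_m$. Write $X_{23}=(X_2,X_3)$.

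Its intended realization uses a finite group $G$. Place independent uniform elements $\omega_0,\dots,\omega_m$ of $G$ on the vertices of the cycle $0,1,\dots,m,0$, and set
$$\begin{gathered}X_1=\omega_0,\qquad X_2=(\omega_g\omega_{g-1}^{-1})_{g\in[m]\text{ odd}},\qquad X_3=(\omega_g\omega_{g-1}^{-1})_{g\in[m]\text{ even}},\\ Y_0=\omega_m\omega_0^{-1},\qquad Y_g=\omega_g\quad(g\in[m]).\end{gathered}\tag{3}$$
Each of $X$ and $Y$ determines all the $\omega_v$. For $m=2$ and the additive group of a field, (3) is the code of [3, Example 2] up to relabelling.

Let $U$ be a nonempty set of vertices, and multiply every $\omega_v$ with $v\in U$ on the right by the same element of $G$. This changes only the symbols on vertices in $U$ and on edges leaving $U$. A wiretapper who misses those channels therefore sees at most $|G|^m$ of the $|G|^{m+1}$ possible values. The *frame sets* are the wiretap sets of this kind in Table I.

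**Table I. The frame sets**

| Row | Wiretap set | $U$ | Range |
|---|---|---|---|
| 1 | $(23\mid g)$ | $\{g\}$ | $1\le g<m$ |
| 2 | $(12\mid 0)$ | $\{0\}$ | |
| 3 | $(123\mid m)$ | $\{0,m\}$ | |
| 4 | $(1\mid [m])$ | all vertices | |
| 5 | $(2\mid g,g+1)$ | $\{g,g+1\}$ | $g$ odd, $1\le g\le m-3$ |
| 6 | $(2\mid m-1,m,0)$ | $\{m-1,m\}$ | |
| 7 | $(3\mid g,g+1)$ | $\{g,g+1\}$ | $g$ even, $2\le g\le m-2$ |
| 8 | $(3\mid m,0)$ | $\{m\}$ | |
| 9 | $(13\mid 0,1)$ | $\{0,1\}$ | |
| 10 | $(12\mid m-1,m)$ | $\{0,m-1,m\}$ | |

### B. Many decoding constraints from two

Put
$$u=H(Y|X_{23}),\qquad v_g=H(Y_g|X_{23})\le u.$$
The next lemma says that in every optimal solution of the frame, each $Y_g$ with $g\in[m]$ determines all of $Y$ once $X_{23}$ is given.

**Lemma 1.** *Let $H$ be a polymatroid with $H(Y|X)=0$ and $\varphi_\alpha\ge1$ for all frame sets. Then $H(X)\ge m+1$. If equality holds, then $u=v_1=\dots=v_m=1$.*

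*Proof.* By rows 1–3, each $Y_j$ has entropy at least $1$ given the others. Thus $H(X)\ge H(Y)\ge m+1$.

Assume equality. Then the $Y_j$ are independent, each has entropy $1$, and $H(X|Y)=0$. Consequently $\varphi(I|J)=H(X,Y)-H(V_{I|J})$ is jointly supermodular in $(I,J)$. It vanishes if $I$ or $J$ is empty, and $\varphi(123|J)=|J|$.

Let $B=\{0,\dots,m\}$. Rows 4–8 and superadditivity give
$$\varphi(1|B)\ge1,\qquad \varphi(2|B)\ge k,\qquad\varphi(3|B)\ge k.$$
Here $\varphi(i|B)$ is the entropy of $X_i$ given the other two, and the three lower bounds sum to $H(X)$. So $X_1,X_2,X_3$ are independent, with entropies $1,k,k$. In particular $u=1$.

*Step 1: $v_m=1$.* By row 1,
$$\varphi(1|[m-1])\le\varphi(123|[m-1])-\varphi(23|[m-1])\le0.$$
By row 4,
$$v_m\ge H(Y_m|X_{23},Y_0)=\varphi(1|[m])-\varphi(1|[m-1])\ge1.$$

*Step 2: $v_1=1$.* Row 4 gives $\varphi(1|0)\le\varphi(1|B)-\varphi(1|[m])\le0$. Together with row 2, this gives
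$$\varphi(13|0)\le\varphi(123|0)+\varphi(1|0)-\varphi(12|0)\le0.\tag{4}$$
By row 9,
$$H(Y_1|X_2)\ge\varphi(13|0,1)-\varphi(13|0)\ge1.$$
The $k$ disjoint sets $J$ in rows 7 and 8 avoid $1$, so
$$H(Y_1|X_1,X_2)=\varphi(3|B)-\varphi(3|B\setminus\{1\})\le0.$$
Hence $X_3$, which is independent of $(X_1,X_2)$, is independent of $(Y_1,X_2)$. It follows that $v_1=H(Y_1|X_2)=1$.

*Step 3: neighbours are linked.* For $1\le g<m$, let $i(g)=3$ if $g$ is odd and $i(g)=2$ if $g$ is even. We claim that
$$I(X_{i(g)};Y_g,Y_{g+1})\ge1.\tag{5}$$
Since $H(Y|X_{i(g)})=k+1$, it suffices to show that $H(Y|X_{i(g)},Y_g,Y_{g+1})\ge k$.

Let $g$ be odd. By rows 2, 5 and 10, each of the $k+1$ disjoint sets $\{0\},\{1,2\},\dots,\{m-1,m\}$ has $\varphi(12|\cdot)\ge1$. Omit $\{g,g+1\}$ and add the others.

Let $g$ be even. By rows 8 and 9 and by (4),
$$\varphi(13|0,1,m)\ge\varphi(13|0,1)+\varphi(13|m,0)-\varphi(13|0)\ge2.$$
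Add the $k-2$ pairs of row 7 other than $\{g,g+1\}$. This proves (5).

*Step 4: the links are nondegenerate.* Fix $g$ with $1\le g<m$, and consider the $g-1$ pairs $\{j,j+1\}$ inside $[g]$. Pairs with the same value of $i(j)$ are disjoint, and those with $i(j)=i(g)$ avoid $g$. Mutual information is superadditive over independent variables, so (5) gives
$$I(X_{23};Y_{[g]})\ge I(X_2;Y_{[g]})+I(X_3;Y_{[g]})\ge g-1+I(X_{i(g)};Y_g).$$
The left side is at most $g-v_1=g-1$. Hence $H(Y_g|X_{i(g)})=1$.

By (5), $H(Y_g,Y_{g+1}|X_{i(g)})\le1$. Therefore $H(Y_{g+1}|Y_g,X_{i(g)})=0$, which gives $v_g\ge v_{g+1}$. Thus $1\ge v_1\ge\dots\ge v_m=1$. ∎

We need a version that also covers solutions that are not optimal.

**Lemma 2.** *Given $m$ and an integer $s\ge0$, one can compute integers $L\ge1$, $w_0\ge s+m$, and $w_\alpha\ge0$ for the frame sets $\alpha$, such that $w_0+\sum_\alpha w_\alpha=L(m+1)$ and*
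$$L\,H(X)\ge\sum_\alpha w_\alpha\varphi_\alpha+w_0u+\sum_{g=1}^m(u-v_g)\tag{6}$$
*for every polymatroid with $H(Y|X)=0$.*

*Proof.* Let $\mathcal P$ be the rational polyhedral cone of these polymatroids. Let $\Pi\subset\mathcal P$ be defined by $\varphi_\alpha\ge1$ for all frame sets. Put $e=u+\sum_g(u-v_g)$.

By Lemma 1, and by (3) with $G=\mathbb Z_2$, the minimum of $H(X)$ on $\Pi$ is $m+1$, and $e=1$ at every minimizer. The polyhedron $\Pi$ has finitely many vertices and extreme directions, and $H(X)>0$ on each extreme direction. So for a small rational $\varepsilon>0$, the minimum of $H(X)-\varepsilon e$ on $\Pi$ is $m+1-\varepsilon$.

Linear programming duality gives rational $\lambda_\alpha\ge0$ with $\sum\lambda_\alpha=m+1-\varepsilon$ and
$$H(X)-\varepsilon e\ge\sum_\alpha\lambda_\alpha\varphi_\alpha\quad\text{on }\mathcal P.$$
Choose $L$ so that $w_\alpha=L\lambda_\alpha$ and $w_0=L\varepsilon$ are integers and $w_0\ge s+m$. Since $u-v_g\ge0$, we obtain (6). Every step is a finite rational computation. ∎

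## V. The Wiretap Pattern of a Linear Form

This section proves Theorem 2.

### A. Construction

Allowing repeated sets, write
$$b(h)=\sum_{a=1}^s h(P_a)-\sum_{g=1}^m h(Q_g).$$
By adding empty sets $Q_g$, we may assume that $m$ is even and at least $4$.

*The base network.* In the frame, replace each $Y_g$ with $g\in[m]$ by a bundle of channels: one channel $T_{g,i}$ for each $i\in Q_g$, and one further channel $E_g$. The symbol $Y_g$ now denotes the bundle.

For $S\subseteq[N]$, let $T_S$ consist of all the $T_{g,i}$ with $i\in S$. A polymatroid $H$ on the base network induces a polymatroid on $[N]$,
$$h_H(S)=H(T_S|X_{23}),\qquad\text{with } h_H([N])\le u.$$
The *base sets* and their weights are listed in Table II.

**Table II. The base sets**

| Base set $\alpha$ | Weight $w_\alpha$ | Value of $\varphi_\alpha$ |
|---|---|---|
| a frame set | as in Lemma 2 | |
| reads $X_{23}$ | $w_0-s$ | $u$ |
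| reads $X_{23},T_{P_a}$, for $a\in[s]$ | $1$ | $u-h_H(P_a)$ |
| reads $X_{23},E_g$, for $g\in[m]$ | $1$ | at most $u-v_g+h_H(Q_g)$ |

The last entry follows from $v_g\le h_H(Q_g)+H(E_g|X_{23})$. From now on, sums over $\alpha$ run over all base sets. The total weight is
$$W=L(m+1)+m.$$
By (6) and Table II, every polymatroid on the base network with $H(Y|X)=0$ satisfies
$$L\,H(X)\ge\sum_\alpha w_\alpha\varphi_\alpha+b(h_H).\tag{7}$$

*The full network.* The first hop still has three channels. The second hop has $L$ copies $Y^1,\dots,Y^L$ of the second hop of the base network. It also has $w_\alpha$ *pad channels* for each base set $\alpha$.

The pattern $\mathcal A$ has one wiretap set for each base set $\alpha=(I|J)$, each pad channel $z$ of $\alpha$, and each $\ell\in[L]$. This set misses $X_I$, $Y^\ell_J$ and $z$, and reads everything else.

Put $c=W-1$. To each pad channel of $(I|J)$, route one unit through some channel in $I$. This is feasible in (1), so $\rho_{\mathcal A}\le c$.

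### B. The lower bounds

Let $H$ be a feasible polymatroid, the entropy function of a code, or the entropy function of a linear code, scaled so that $H(M)=1$. Let $\mathcal C$ be the corresponding cone, and put $\mu=\mu(b,\mathcal C)$. Note that $-m\le\mu\le0$. We use only (2), so the argument covers both classes.

Let $Z$ be the tuple of all pad channels. Identify each second-hop channel of the base network with the tuple of its $L$ copies. Then
$$H'=\tfrac1L H(\,\cdot\,|Z)$$
is a polymatroid on the base network with $H'(Y|X)=0$. Primes denote quantities computed from $H'$.

The function $h=h_{H'}$ lies in $\mathcal C$. Indeed, conditioning turns a polymatroid into a polymatroid, an entropy function into an average of entropy functions, and a linear rank function into a linear rank function. Therefore
$$b(h)\ge\mu\,h([N])\ge\mu u'.$$

Let $z$ be a pad channel of $\alpha=(I|J)$, and let $\zeta_z$ be its entropy given the other pad channels. For each $\ell$, (2) gives
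$$1\le\zeta_z+H\big(Y^\ell\mid X_{I^c},Y^\ell_{J^c},(Y^{j})_{j\ne\ell},Z\big).$$
By the chain rule, the last terms sum over $\ell$ to at most $L\varphi'_\alpha$. Hence $\zeta_z\ge(1-\varphi'_\alpha)^+$.

We also have $H(X)=H(Z)+LH'(X)$ and $H(Z)\ge\sum_z\zeta_z$. Applying (7) to $H'$, we get
$$\begin{aligned}H(X)&\ge b(h)+\sum_\alpha w_\alpha\max\{1,\varphi'_\alpha\}\\&\ge\mu u'+W+m(u'-1)^+\\&\ge W+\mu.\end{aligned}$$
The second line uses the base set that reads only $X_{23}$, whose weight is at least $m$. The third uses $-m\le\mu\le0$.

Thus $H(K)\ge c+\mu$, which proves all three lower bounds.

### C. Two tools for constructing codes

The first tool produces a perfectly secret message from a bound on the number of views.

**Lemma 3.** *Let all channel symbols be functions on a finite set $\Omega$, with $X$ and $Y$ both injective. Suppose that the view of every wiretap set takes at most $\nu$ values, where $\nu$ is an integer and $2\le\nu<|\Omega|$. Then, in both classes,*
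$$\tau_{\mathcal A}\le\frac{\log\nu}{\log(|\Omega|/\nu)}.$$
*If $\Omega$ is an $\mathbb F_q$-space, the functions are linear and $\nu$ is a power of $q$, the same bound holds for $\tau^q_{\mathcal A}$.*

*Proof.* A *sunflower* is a family of distinct sets in which all pairwise intersections are equal. By [16], which sharpens [15], there is a constant $C_0$ such that, for $p,\kappa\ge2$, every family of at least $(C_0p\log\kappa)^\kappa$ sets of size $\kappa$ contains a sunflower with $p$ members.

Apply the channel functions coordinatewise on $\Omega^t$, and put $\kappa=\nu^t$. There are at least $(|\Omega|/\nu)^{t\kappa}$ subsets of $\Omega^t$ of size $\kappa$. For each wiretap set, such a subset has one of at most $\binom{2\kappa-1}{\kappa}\le4^\kappa$ histograms of views. So at least $\big((|\Omega|/\nu)^t4^{-|\mathcal A|}\big)^\kappa$ subsets agree in all their histograms. For large $t$, they contain a sunflower with
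$$p=\Big\lfloor\frac{(|\Omega|/\nu)^t}{4^{|\mathcal A|}C_0\log\kappa}\Big\rfloor$$
members.

Delete the common intersection. We obtain $p$ disjoint nonempty sets of the same size $\kappa'\le\kappa$, which still agree in all their histograms. Let $M$ be uniform on $[p]$ and $K$ uniform on $[\kappa']$. Encode $(M,K)$ as the $K$th point of the $M$th set.

Equality of the histograms is perfect secrecy. By injectivity, the relay can compute $Y$ and the destination recovers $(M,K)$. Finally, $H(K)\le t\log\nu$ and $H(M)=t\log(|\Omega|/\nu)-O(\log t)$. Let $t\to\infty$.

In the linear case, write $|\Omega|/\nu=q^d$. The kernel of each view has dimension at least $d$. Over a large enough extension field, there is a linear map $M$ with $d$ output coordinates that is surjective on every one of these kernels, because this only requires finitely many nonzero polynomials not to vanish. Complete $M$ to a coordinate system $(M,K)$. The resulting code is $\mathbb F_q$-linear, is perfectly secret, and has the stated ratio. ∎

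For subgroups $G_1,\dots,G_N$ of a nontrivial finite group $G$, put $G_S=\bigcap_{i\in S}G_i$, with $G_\emptyset=G$, and
$$h_G(S)=\frac{\log[G:G_S]}{\log|G|}.$$
In our code a whole group element costs one unit. We therefore need the theorem of Chan and Yeung [6] with $\log|G|$ as the scale. This is obtained by permuting the members of a type class, instead of the positions of a sequence.

**Lemma 4.** *Every $h\in\bar\Gamma_N^*$ with $h([N])=1$ is a limit of functions $h_G$.*

*Proof.* It suffices to approximate $H(S)/H([N])$ for a finite distribution with rational probabilities and positive entropy. Let $\Theta$ be the set of sequences of length $t$ that have exactly this joint type.

The projection of $\Theta$ on the components in $S$ has fibres of a common size $a_S$. By Stirling's formula, $\log(|\Theta|/a_S)=tH(S)+O(\log t)$. Also $a_{[N]}=1$.

Let $G$ be the symmetric group on $\Theta$. Let $G_i$ consist of the permutations that map each fibre of the $i$th projection to itself. Then $|G_S|=(a_S!)^{|\Theta|/a_S}$, so $\log|G_S|=|\Theta|(\log a_S+O(1))$. It follows that
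$$h_G(S)=\frac{tH(S)+O(\log t)}{tH([N])+O(\log t)}.$$
Let $t\to\infty$ through multiples of a common denominator of the probabilities. ∎

### D. The upper bounds

If $\mu(b,\mathcal C)=0$, the upper bound follows from $\rho_{\mathcal A}\le c$. Otherwise the minimum is attained where $h([N])=1$.

For a polymatroid $h\le1$, define a number $\beta_\alpha$ for each base set. It is $0$ in the first two rows of Table II, $h(P_a)$ in the third, and $1-h(Q_g)$ in the fourth. Then
$$\sum_\alpha w_\alpha\beta_\alpha=m+b(h).\tag{8}$$

In each of the three cases we construct an assignment on the base network with the following property. Here *size* means $\log_{|G|}$ of the number of values for a code, and rank for a polymatroid.

> **(P)** Each of $X$ and $Y$ determines the whole assignment, which has size $m+1$. The view of each base set $\alpha$ has size at most $m+\beta_\alpha$.

Given (P), take $L$ independent copies. For each pad channel of $\alpha=(I|J)$, take a further independent symbol of size $\beta_\alpha$. Send it through one channel in $I$ and then through that pad channel.

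Both hops determine the resulting assignment. By (8), its size is
$$\theta=W+b(h).$$
The view of a wiretap set in $\mathcal A$ has size at most
$$(m+\beta_\alpha)+(L-1)(m+1)+\big(m+b(h)-\beta_\alpha\big)=\theta-1.\tag{9}$$

*1) General codes.* Take $h=h_G$. Use (3), with $\omega_g$ represented on its bundle as follows. Let $T_{g,i}$ be the coset $\omega_gG_i$. Fix representatives for the left cosets of $G_{Q_g}$, and write $\omega_g$ as its representative times an element $E_g\in G_{Q_g}$. The bundle determines $\omega_g$.

The frame sets satisfy (P) by Section IV-A. The tuple $X_{23}$ takes $|G|^m$ values, and $E_g$ takes $|G_{Q_g}|$ values. This handles the second and fourth rows of Table II.

Given $X_{23}$, each $\omega_g$ equals $\gamma_g\omega_0$ for a known $\gamma_g$. Hence $T_{g,i}=\gamma_g\omega_0G_i$, and the whole tuple $T_{P_a}$ is determined by the single coset $\omega_0G_{P_a}$. This handles the third row and proves (P).

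The pad alphabets have the integer sizes $1$, $[G:G_{P_a}]$ and $|G_{Q_g}|$. By (9) and Lemma 3,
$$\tau_{\mathcal A}\le\theta-1=c+b(h_G).$$
Lemma 4 now gives $\tau_{\mathcal A}\le c+\mu(b,\bar\Gamma_N^*)$.

*2) Linear codes.* By taking direct sums, every $h\in\Lambda^q_N$ with $h([N])=1$ is a limit of normalized rank functions of $N$ linear maps with trivial common kernel. Let $G$ be the domain of such maps and let $G_i$ be their kernels.

Choose the coset representatives in complementary subspaces. The assignment above is then linear, and Lemma 3 gives $\tau^q_{\mathcal A}\le c+\mu(b,\Lambda^q_N)$.

*3) Polymatroids.* We use a standard extension. If $r\le\theta$ is a polymatroid, one may adjoin new elements with nonnegative weights by setting
$$r(F\cup A)=\min\{\theta,\ r(F)+\operatorname{weight}(A)\}\tag{10}$$
for sets $F$ of old elements and $A$ of new ones. The result is a polymatroid.

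Let $h\in\Gamma_N$ with $h([N])=1$. Using (10) with bound $1$, extend $h$ by an element $*$ of weight $1$ and by elements $e_g$ of weight $1-h(Q_g)$.

As in (3), regard $X_2$, $X_3$ and $Y_0$ as sets of edges of the cycle. Regard $X_1$ as the label $*$ placed at vertex $0$. Regard $T_{g,i}$ and $E_g$ as the labels $i$ and $e_g$ placed at vertex $g$. For a set $F$ of edges and placed labels, define
$$r(F)=\sum_{C}\big(|C|-1+h(F_C)\big).$$
Here $C$ runs over the components of the graph on $\{0,\dots,m\}$ formed by the edges in $F$, and $F_C$ is the set of labels that $F$ places in $C$.

Adding a label $i$ in $C$ increases $r$ by $h(i|F_C)$. Adding an edge inside a component changes nothing. Adding an edge between components $C$ and $C'$ increases $r$ by $1-I_h(F_C;F_{C'})$, where $I_h$ is the mutual information of $h$. These increments are nonnegative and do not increase as $F$ grows. So $r$ is a polymatroid.

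Since $h(*)=h(Q_g\cup\{e_g\})=1$, we have $r(X)=r(Y)=r(X,Y)=m+1$. The view of a frame set contains no label in $U$ and no edge leaving $U$. It therefore has an unlabelled component, and its rank is at most $m$. For the other base sets the graph is connected, and the rank is at most $m+\beta_\alpha$. Thus (P) holds.

On the full network, use (10) to adjoin $M$ with weight $1$ and $K$ with weight $\theta-1$. By (9), all the Class-II constraints hold, and hence so do the Class-I constraints. Therefore $\sigma_{\mathcal A}\le\theta-1=c+b(h)$.

This completes the proof of Theorem 2. ∎

## VI. Hard Wiretap Patterns

Corollaries 1 and 2 hold in both classes and concern $(3,n_2)$ networks with $n_2$ unrestricted.

**Corollary 1.** *The values $\tau_{\mathcal A}$ determine $\bar\Gamma_N^*$ for every $N$. Moreover:*

1. *Every integer non-Shannon-type inequality gives a pattern with $\sigma_{\mathcal A}<\tau_{\mathcal A}=\rho_{\mathcal A}$.*
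2. *Every integer inequality that holds for linear ranks over all finite fields, but fails for entropy, gives a pattern with $\tau_{\mathcal A}<\tau^q_{\mathcal A}=\rho_{\mathcal A}$ for every $q$.*

*Proof.* A compact convex set is determined by the minima of the integer linear forms on it. In case 1, $\mu(b,\Gamma_N)<0=\mu(b,\bar\Gamma_N^*)$. In case 2, $\mu(b,\bar\Gamma_N^*)<0=\mu(b,\Lambda_N^q)$. Apply Theorem 2. ∎

The Zhang–Yeung inequality [4] is an instance of case 1, and the Ingleton inequality [5] is an instance of case 2. In particular, both parts of the conjecture in [3] fail.

**Corollary 2.** *No algorithm decides, given $\mathcal A$, whether $\tau_{\mathcal A}=\rho_{\mathcal A}$. No algorithm decides whether $\tau_{\mathcal A}=\sigma_{\mathcal A}$.*

*Proof.* It is undecidable whether an integer form $b$ is nonnegative on $\bar\Gamma_N^*$ ([10, Theorem 2]; [11, Theorem 1.2]). By Theorem 2, this holds exactly when $\rho_{\mathcal A}=c$ and $\tau_{\mathcal A}=\rho_{\mathcal A}$. The first equality can be checked from (1), so the second is undecidable.

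It is also undecidable whether the rank function of a finite matroid lies in $\bar\Gamma^*_N$ [9]. This holds exactly when it holds for each connected component, and components with one element always qualify.

Let $r$ be the rank function of a connected matroid with $N\ge2$ elements. By Nguyen's theorem [18], $r$ spans an extreme ray of $\Gamma_N$. Let $f$ be the sum of the elemental Shannon information measures that vanish at $r$. Then $f\ge0$ on $\Gamma_N$, with equality only on that ray.

Take $b(h)=f(h)-h([N])$. Then $\mu(b,\Gamma_N)=-1$, and the only minimizer is $r/r([N])$. By Theorem 2, $\tau_{\mathcal A}=\sigma_{\mathcal A}$ exactly when $r\in\bar\Gamma_N^*$. ∎

The last consequence does not involve secrecy. An inequality $\sum_iH(A_i)\ge\kappa H(A)$ with one negative term is settled by Shearer's lemma: it is valid exactly when each variable in $A$ lies in at least $\kappa$ of the $A_i$. Two negative terms already give the general case.

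**Corollary 3.** *From any integer linear information inequality one can compute another, of the form*
$$\sum_iH(A_i)\ \ge\ \kappa\,H(X_1,X_2,X_3)+\kappa\,H(Y_1,\dots,Y_n),$$
*where $\kappa$ is a positive integer and the $A_i$ are sets of these $n+3$ variables, possibly repeated, such that one inequality is valid if and only if the other is.*

*Proof.* Work on the base network of $b$. Put $d=H(X|Y)+H(Y|X)$ and
$$\tilde b(H)=L\,H(X,Y)-\sum_\alpha w_\alpha H(X,Y|V_\alpha)+\kappa d.$$
By (7), $\tilde b(H)\ge b(h_H)$ for polymatroids with $d=0$. By inspecting the finitely many extreme rays of the polymatroid cone, we can compute an integer $\kappa\ge W$ for which this holds on the whole cone. So $\tilde b\ge0$ is valid whenever $b\ge0$ is.

Expanding,
$$\tilde b(H)=\sum_\alpha w_\alpha H(V_\alpha)+(2\kappa+L-W)H(X,Y)-\kappa H(X)-\kappa H(Y),$$
which has the required form.

If $b\ge0$ is not valid, Lemma 4 gives a group with $b(h_G)<0$. The base assignment of Section V-D has $d=0$. In units of $\log|G|$, (P) and (8) give
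$$\tilde b(H)\le L(m+1)-\sum_\alpha w_\alpha(1-\beta_\alpha)=b(h_G)<0.\qquad∎$$

## VII. Conclusion

The key size problem on the three-node network changes character between two and three channels in the first hop. Table III summarizes the results, which hold in both decoding classes.

**Table III. The dichotomy, with $n_2$ unrestricted**

| | $n_1\le2$ | $n_1=3$ |
|---|---|---|
| Optimal key ratio | the linear program (1) | determines every $\bar\Gamma_N^*$ |
| Is routing optimal? | always | undecidable |
| Is the Shannon bound tight? | always | undecidable |
| Do linear codes suffice? | always | not always |

The patterns of Theorem 2 use many channels in the second hop, and we have not tried to minimize their number. The results therefore do not settle the $(3,3)$ network, including Examples 5 and 6 of [3]. They also leave open whether Class-I networks with $n_2=2$ and $n_1$ unrestricted contain the whole entropic region.
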